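# On Efficient Inference and Outlier Rejection in Bayesian Mixed Poisson Regression Under an Unknown Mixing Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed Poisson regression is made robust by prescribing a heavy-tailed mixing distribution or by adding a component for outliers. Existing results show that an infinitely distant observation then drops out of the posterior. They do not show that the remaining posterior is reliable, and they do not cover moderate outliers. We construct an explicit Bayesian count regression model, with a prior depending on the sample size $n$ and the covariates, that requires no choice of mixing distribution. We assume bounded, non-degenerate covariates and slopes inside a known ball. Credible intervals for the slopes have length of order $n^{-1/2}$ and asymptotic coverage at least nominal. This holds uniformly over all mixing distributions that keep a fixed amount of mass away from zero and infinity, with no moment or smoothness condition. It also holds in the presence of $n^\kappa$ outliers of any size in targets and covariates, for $\kappa<1/2$, provided that their indices and covariates do not depend on the regular counts. The exponent $1/2$ cannot be raised. For i.i.d. regular data from a class that includes the Poisson, Negative Binomial, Poisson-log-normal, Poisson-log-$t$ and Poisson-Rescaled Beta models, the posterior is also efficient and merges in total variation with the posterior computed without the outliers. For continuous covariates and a non-zero slope vector, an extended model retains the coverage and the rate when any fixed proportion below one of the counts follows an unknown distribution unrelated to the covariates.

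**Keywords:** Count Regression; Robust Bayesian Inference; Bernstein–von Mises Theorem; Semiparametric Efficiency

## 1 Introduction

The Bayesian theory of outliers mostly concerns a fixed dataset in which a few observations are sent to infinity (O'Hagan, 1979; Gagnon et al., 2020). For counts, Hamura et al. (2025) showed that a Poisson model with Rescaled Beta (RSB) mixing ignores infinitely large targets. Pia and Vanhatalo (2026) obtained the same property for log-$t$ mixing. They also showed that one infinite covariate can collapse the posterior of a mixed Poisson model to a point. Their remedy, the $x$-outlier rejective ($x$-OR) model, adds a mixture component that does not involve the covariates.

Their experiments expose two questions that such limits cannot answer. The first concerns the choice of the mixing distribution. With 100 regular observations and one outlier, their 80% intervals covered the true slope in between 24% and 100% of the runs, depending on the model and the type of outlier. In their polar bear study, the plain Poisson-RSB model missed trends that the other models found. The second question concerns moderate outliers, which lie within the range of the other data. Pia and Vanhatalo point out that a theory for these is lacking. In both cases one wants to know whether a credible interval can be trusted when the mixing distribution is unknown and some observations are wrong.

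Other available methods answer this only in part. Poisson pseudo-likelihood needs no mixing distribution (Gouriéroux et al., 1984), but it is sensitive to outliers and requires moments that log-t and RSB mixtures do not have. Standard robust estimators are calibrated under a specified count distribution (Cantoni and Ronchetti, 2001; Valdora and Yohai, 2026). The mixing distribution can be estimated by nonparametric maximum likelihood (Kiefer and Wolfowitz, 1956; Brännäs and Rosenqvist, 1994), and efficiency of this method has been proved for special mixtures (van der Vaart, 1996). The closest Bayesian result we know is the Bernstein–von Mises theorem of Franssen et al. (2024). It assumes a suitable least favorable submodel, is verified for frailty and errors-in-variables models, and concerns uncontaminated data.

In this work we answer both questions with one construction. Every mixed Poisson count is a binomial thinning of a latent count whose law does not depend on the covariates. We give the probabilities of this latent count a wide Gaussian prior and *allow them to be negative*. Every probability vector has Euclidean norm at most one, so the bias caused by such a prior is small for all mixing distributions simultaneously. No least favorable submodel is needed. Table 1 summarizes the results.

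*Table 1. Large-sample results for the slopes. All rows assume bounded covariates, slopes inside a known ball, and at most $n^\kappa$ arbitrary outliers ($\kappa<1/2$) whose indices and covariates do not depend on the regular counts.*

| Regular data | Covariates | Conclusion |
|---|---|---|
| Any mixed Poisson law with some mixing mass away from $0$ and $\infty$ | Any non-degenerate design | Rate $n^{-1/2}$ and coverage at least nominal, uniformly (Theorem 3.3) |
| Fixed Poisson, Negative Binomial, log-normal, log-t or RSB mixture, among others | I.i.d., non-degenerate | Exact coverage, efficiency and outlier rejection (Theorem 3.4, Corollary 3.5) |
| As in the first row, with an unknown $x$-OR component of weight below one and a non-zero slope vector | Continuous | Rate $n^{-1/2}$ and coverage at least nominal, uniformly (Theorem 3.6) |

Several ingredients are borrowed. Treating a mixture model as a linear space underlies the theory of convex semiparametric models (Bickel et al., 1993) and functional differencing (Bonhomme, 2012). Wide Gaussian priors are known to give conservative intervals in linear inverse problems (Knapik et al., 2011), and Castillo (2012) developed semiparametric Bernstein–von Mises theory for Gaussian priors. We also use fractional pseudo-observations, as in Clogg et al. (1991), and a version of the outlier removal procedure of Dunagan and Vempala (2004).

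Section 2 introduces the model. Section 3 defines the two properties we study, states the results and sketches the main argument. Section 4 discusses their scope. All proofs are in the Appendix.

## 2 Count regression without a prescribed mixing distribution

### 2.1 The data generating process

We observe counts $y_i\in\mathbb N_0$ and covariates $x_i\in\mathbb R^d$, $i=1,\dots,n$, with $d$ fixed. An unknown set $O$ indexes the *arbitrary outliers*. We condition on $O$ and on all covariates. The counts with $i\notin O$ are called *regular*. They are independent, with distribution
$$
p_*(y\mid x)=(1-\theta_*)\int \mathrm{Pois}(y\mid e^{x^\top\beta_*}\eta)\,F_*(d\eta)+\theta_*\,g_*(y).\tag{1}
$$
The counts in $O$ are unrestricted and may depend on all the other data. Thus $O$ can contain corrupted targets, corrupted covariates, or both.

The mixing distribution $F_*$ is an unknown law on $[0,\infty]$. It absorbs the intercept and any i.i.d. Gaussian random effect. An atom at zero represents zero inflation, and an atom at infinity represents a positive proportion of infinitely large targets.

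With $\theta_*=0$, (1) is the general mixed Poisson regression. With $\theta_*>0$, it is the $x$-OR model with an arbitrary outlier distribution $g_*$. This case arises when counts are replaced at random by values unrelated to the covariates. It also arises when covariates are replaced at random by independent draws from their own distribution.

Two bounds $R$ and $\rho$ are treated as known. The slope lies in $\mathcal B=\{\beta:|\beta|\le\rho\}$, where $|\cdot|$ is the Euclidean norm. Observations with $|x_i|>R$ are discarded and are not counted in $n$. Infinite covariates are therefore rejected by construction, and from now on $|x_i|\le R$.

### 2.2 The signed thinning model

Put $\Lambda=2e^{R\rho}$ and $u_\beta(x)=e^{x^\top\beta}/\Lambda$. Then $u_\beta(x)\in[\underline u,1/2]$, where $\underline u=e^{-2R\rho}/2$. If $N\mid\eta\sim\mathrm{Pois}(\Lambda\eta)$ and $y\mid N\sim\mathrm{Bin}(N,u_\beta(x))$, then $y\mid\eta\sim\mathrm{Pois}(e^{x^\top\beta}\eta)$. This motivates the following model. Let
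$$
K=\lceil\log^2n\rceil,\qquad J=\lceil\log^3n\rceil,\qquad \varepsilon=1/J,\qquad \tau=\log n .
$$
Counts are top-coded at $K$, that is, replaced by $y_i\wedge K$. For $y<K$ define
$$
B_\beta w(x,y)=\sum_{j=0}^J w_j\,\mathrm{Bin}(y\mid j,u_\beta(x))+\gamma_y .
$$
In the *basic model*, all $\gamma_y$ are zero and $w\in\mathbb R^{J+1}$. In the *extended model*, $\gamma_0,\dots,\gamma_{K-1}$ are additional real coordinates of $w$. In both, set
$$
B_\beta w(x,K)=-\sum_{y<K}B_\beta w(x,y),\qquad f_{\beta,w}(x,y)=\mathbb I(y=K)+B_\beta w(x,y).
$$
The values $f_{\beta,w}(x,0),\dots,f_{\beta,w}(x,K)$ sum to one but may be negative.

#### 2.2.1 Leverage screen

The leverage of observation $i$ within an index set $S$ is
$$
h_i(S)=\sup_{\beta\in\mathcal B,\ y<K,\ w\ne0}\ \frac{B_\beta w(x_i,y)^2}{\sum_{l\in S}B_\beta w(x_l,y)^2+|w|^2}.
$$
Starting from $\{1,\dots,n\}$, we remove observations with leverage above $J^{d+2}/n$, one at a time, until none is left. Removals only increase the remaining leverages, so their order does not matter. We write $S$ for the final set. It depends on the covariates alone.

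#### 2.2.2 Likelihood and prior

The top-coded counts are modeled as independent. They are uniform on $\{0,\dots,K\}$ for $i\notin S$, and for $i\in S$
$$
p(y\mid x_i,\beta,w)=\frac{f_{\beta,w}(x_i,y)+\varepsilon}{1+(K+1)\varepsilon}.\tag{2}
$$
This has the $x$-OR form, with a uniform outlier component whose weight equals one at the screened points. The parameter space is
$$
\Omega=\{(\beta,w):\beta\in\mathcal B,\ f_{\beta,w}(x_i,y)\ge-\varepsilon/2\text{ for all }i\in S,\ y\le K\}.
$$
Let $\pi$ be a continuous positive density on $\mathcal B$. The prior on $\Omega$ is
$$
p(\beta,w)\propto\pi(\beta)\,e^{-|w|^2/(2\tau^2)}\prod_{i\in S}\prod_{y=0}^K\{f_{\beta,w}(x_i,y)+\varepsilon\}^{\varepsilon}.\tag{3}
$$
The last factor puts a pseudo-observation of weight $\varepsilon$ in every cell, which is exactly the background that (2) predicts. The likelihood and the prior are both proper, and the prior does not involve the counts. Given $\beta$, the posterior of $w$ is log-concave. We denote the marginal posterior of $\beta$ by $\Pi_n$.

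## 3 The posterior under unknown mixing and outliers of any size

### 3.1 Defining validity and outlier rejection

A *configuration* consists of the covariates, the set $O$, the rule generating the outlying counts, and $(\beta_*,F_*,\theta_*,g_*)$. All of these may change with $n$.

**Definition 3.1 (Uniform validity).** The posterior is *uniformly valid* over a class of configurations if there is $c>0$ such that the following holds along every sequence from the class. There are matrices $I_n$, with $I_n\ge cn\,\mathrm{Id}$ for large $n$, and random vectors $\hat\beta_n$ such that

1. $\|\Pi_n-N(\hat\beta_n,I_n^{-1})\|_{TV}\to0$ in probability;
2. $I_n^{1/2}(\hat\beta_n-\beta_*)$ is tight, and each of its limit laws is $N(0,\Sigma)$ with $\Sigma\le\mathrm{Id}$.

Under this definition, an equal-tailed $1-\alpha$ credible interval for any fixed linear combination of the slopes has length $O_P(n^{-1/2})$. Its smallest coverage over the class is at least $1-\alpha-o(1)$.

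**Definition 3.2 (Rejection of outliers of any size).** The posterior *rejects* the outliers in $O$ if its total variation distance from the posterior computed from the regular data alone tends to zero in probability as $n\to\infty$, uniformly in the outlying counts.

This definition does not send the outliers to infinity, so it treats moderate and extreme outliers alike.

### 3.2 Validity without assumptions on the tails of the mixing distribution

Fix $M>1$ and $\kappa<1/2$, and consider the following conditions.

**(A1)** $|\beta_*|\le\rho-1/M$, $\ F_*([1/M,M])\ge1/M$, and $|O|\le n^\kappa$.

**(A2)** $\theta_*=0$, and the empirical covariance matrix of $x_1,\dots,x_n$ has all eigenvalues at least $1/M$.

Some condition like the one on $F_*$ is unavoidable, because counts with $\eta\in\{0,\infty\}$ carry no information on the slopes. The model does not use $M$ or $\kappa$.

**Theorem 3.3.** *The posterior of the basic model is uniformly valid over all configurations satisfying (A1) and (A2).*

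We sketch why nothing more is needed. The weights $w$ are poorly identified, but the cell probabilities $f_{\beta,w}$ are well identified. The log-likelihood is therefore nearly quadratic in $(\beta,w)$. Negative weights and the background $\varepsilon$ keep the posterior away from the boundary of $\Omega$, so the joint posterior is nearly Gaussian. Integrating out $w$ gives a precision matrix and a center of the form
$$
I_n=A_n+V^\top V/\tau^2,\qquad I_n(\hat\beta_n-\beta_*)=Z_n+V^\top w_*/\tau^2 .
$$
Here $w_*$ holds the true latent probabilities and $V$ is a ridge regression coefficient. Apart from the contribution of the outliers, $Z_n$ is a centered sum with covariance at most $A_n$. The matrix $V$ can be very large. Nevertheless,
$$
|I_n^{-1/2}V^\top w_*/\tau^2|\le|w_*|/\tau\le1/\log n
$$
for every mixing distribution.

### 3.3 Efficiency and rejection of outliers

Now let $\theta_*=0$, and fix $\beta_*$ with $|\beta_*|<\rho$ and a law $F_*\neq\delta_0$ on $[0,\infty)$. Let the regular observations be i.i.d., with a covariate law $\nu$ that has a nonsingular covariance matrix. Write
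$$
p_t(y)=\int\mathrm{Pois}(y\mid t\eta)\,F_*(d\eta),\qquad \sigma(t,y)=t\,\partial_t\log p_t(y)=y-t\,\mathrm E_t(\eta\mid y).
$$

**(E)** For $t$ in any compact subset of $(0,\infty)$, $\sigma(t,y)$ is bounded below uniformly in $t$ and $y$. Moreover, $\mathrm E\,\sigma(e^{x^\top\beta_*},y)^2<\infty$.

Let $P_*$ be the law of a regular observation. The score for the slopes is $\dot\ell=x\,\sigma(e^{x^\top\beta_*},y)$. Let $\mathcal T$ be the closed span in $L^2(P_*)$ of the bounded functions
$$
\mathrm{Bin}(y\mid j,u_{\beta_*}(x))/p_*(y\mid x),\qquad j\ge0 .
$$
Let $\tilde\ell$ be $\dot\ell$ minus its coordinatewise projection on $\mathcal T$, and let $\tilde I=\mathrm E\,\tilde\ell\tilde\ell^\top$.

**Theorem 3.4.** *In this setting assume (E). Add at most $n^\kappa$ outliers, $\kappa<1/2$, whose covariates are independent of the regular counts given the regular covariates. Then $\tilde I$ is nonsingular and, under the basic model,*
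$$
\Big\|\Pi_n-N\Big(\beta_*+\frac1n\tilde I^{-1}\sum_{i\notin O}\tilde\ell(x_i,y_i),\ \frac1n\tilde I^{-1}\Big)\Big\|_{TV}\to0
$$
*in probability, uniformly in the outlying counts. In particular, the outliers are rejected and equal-tailed credible intervals have asymptotically exact coverage. If the support of $F_*$ has a finite accumulation point, then $\tilde I$ is the efficient information for $\beta$ in the mixed Poisson model with unknown mixing distribution.*

**Corollary 3.5.** *Condition (E) holds for mixing distributions with bounded support, for the Gamma, log-normal, log-t and RSB distributions, and for finite mixtures of these. For Poisson and Negative Binomial data, $\tilde I$ equals the information for the slopes in the correct parametric model with unknown intercept.*

One posterior is thus efficient under all four mixed Poisson models compared by Pia and Vanhatalo (2026). Under the first two, it loses nothing to first order against an analyst who knows both the model and the outliers.

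### 3.4 A fixed proportion of outliers

The extended model covers the full $x$-OR process (1), under the following condition.

**(A3)** $\theta_*\le1-1/M$ and $|\beta_*|\ge1/M$. For a fixed law $\nu$ with bounded density on $\{|x|\le R\}$, the proportion of the $x_i$ in any half-space differs from its $\nu$-probability by at most $Mn^{-1/4}$.

If the regular covariates are i.i.d. from $\nu$ and $|O|\le n^\kappa$, the design condition holds with probability tending to one, by the Vapnik–Chervonenkis inequality.

**Theorem 3.6.** *The posterior of the extended model is uniformly valid over all configurations satisfying (A1) and (A3).*

No condition is placed on $g_*$, and $\theta_*$ may exceed one half. The slopes can therefore be estimated at the parametric rate even when most counts are attached to the wrong covariates and the mixing distribution has no moments.

For arbitrary outliers, the exponent $1/2$ cannot be raised. This follows from the usual two-point argument for contaminated data (see Chen et al., 2018).

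**Proposition 3.7.** *Let $\rho>1/M$, fix designs satisfying (A2), and replace the bound on $|O|$ in (A1) by $|O|\le m_n$, where $m_n/\sqrt n\to\infty$. Then no posterior is uniformly valid over the resulting class.*

## 4 Discussion and conclusion

In earlier work the mixing distribution has two tasks: it describes overdispersion and it absorbs outliers. Our results show that inference on the slopes does not require choosing it for either purpose. They also give a meaning to robustness against moderate outliers, and they locate its limit for arbitrary outliers at $n^{1/2}$ observations, up to a factor $n^{o(1)}$.

The results are asymptotic in $n$. At a fixed sample size, an infinitely large count falls in the top cell, so its effect is bounded but not zero. The tuning sequences were chosen to make the proofs simple. We have not calibrated them for realistic samples or studied the model numerically.

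Unbounded covariates, growing dimension and spatially correlated random effects are not covered. In Theorem 3.6 the proportion $\theta_*$ must not depend on the covariates, and we do not claim efficiency or exact coverage there. We also leave open whether a prior on genuine mixing distributions, such as a Dirichlet process, can be uniformly valid.

## Appendix A

### A.1 Notation and the leverage screen

The constants $c,C>0$ depend only on the fixed quantities in the assumptions, and all bounds are for large $n$. We write $a\preceq b$ if $a\le(\log n)^Cb$. A quantity is *negligible* if it is $O((\log n)^{-k})$ for every $k$. For a function $g(x_i,y)$ on $S\times\{0,\dots,K\}$, the symbol $\sum g$ denotes the sum over this set. We put $\|g\|^2=n^{-1}\sum g^2$ and $\|g\|_\infty=\max|g|$.

Define $w_*$ by
$$
w_{*j}=(1-\theta_*)\int\mathrm{Pois}(j\mid\Lambda\eta)\,F_*(d\eta),\qquad \gamma_{*y}=\theta_*g_*(y).
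$$
Then $|w_*|\le1$. The function $f_*=f_{\beta_*,w_*}$ is the law of $y\wedge K$ when latent counts above $J$ are sent to the top cell. Since
$$
\Pr\{\mathrm{Bin}(J+1,\underline u)\le K\}\le e^{-cJ}=o(1/n),
$$
a coupling lets us assume in Section A.3 that the regular top-coded counts have exactly the law $f_*$.

We repeatedly use the identity
$$
u\,\partial_u\mathrm{Bin}(y\mid j,u)=y\,\mathrm{Bin}(y\mid j,u)-(y+1)\,\mathrm{Bin}(y+1\mid j,u).\tag{A.1}
$$
It shows that $B_\beta w$, as a function of $s=x^\top\beta$, has first and second derivatives of size $\preceq|w|$. Write $B=B_{\beta_*}$, and let $\dot Bw$ be the first derivative at $s=x^\top\beta_*$. Finally, set
$$
\dot f=x\,\dot Bw_*,\quad \delta=\beta-\beta_*,\quad v=w-w_*,\quad \Delta=f_{\beta,w}-f_*,\quad \bar\Delta=\delta^\top\dot f+Bv .
$$

**Lemma A.1.** *For every design, $n-|S|\le Cn/J$. Moreover, for all $\beta\in\mathcal B$ and all $v$,*
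$$
\|B_\beta v\|_\infty\preceq\|B_\beta v\|+|v|/\sqrt n.\tag{A.2}
$$

*Proof.* The stopping rule gives (A.2) for the cells $y<K$, and the top cell is minus their sum.

To count the removals, fix $\beta$, $w$ and $y<K$, and write $B_\beta w(x,y)=G(x^\top\beta)$. The function $G$ is entire. Since $|\mathrm{Bin}(y\mid j,u)|\le(|u|+|1-u|)^j$ for complex $u$, we have $|G(s)|\le C^J|w|$ on $|s|\le2\sqrt dR\rho$.

Let $\phi(x)$ list the monomials in $x/R$ of degree at most $C_0J$. Its dimension is at most $CJ^d$. If $C_0$ is large, Cauchy's estimates for the Taylor series of $G$ give a vector $a$ such that
$$
|a|\le C_1^J|w|,\qquad |G(x^\top\beta)-a^\top\phi(x)|\le|w|/n\quad\text{for }|x|\le R .
$$

For an index set $S'$, let $\Gamma_{S'}=C_1^{-2J}\mathrm{Id}+\sum_{l\in S'}\phi(x_l)\phi(x_l)^\top$. Suppose that $i$ is removed from $S'$, and choose $\beta,y,w$ for which the ratio defining $h_i(S')$ exceeds $J^{d+2}/n$. Then
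$$
|a^\top\phi(x_i)|\ge\tfrac12|G(x_i^\top\beta)|,\qquad a^\top\Gamma_{S'}a\le3\Big\{\sum_{l\in S'}G(x_l^\top\beta)^2+|w|^2\Big\}.
$$
Hence $\phi(x_i)^\top\Gamma_{S'}^{-1}\phi(x_i)\ge J^{d+2}/(12n)$. By the matrix determinant lemma, the removal lowers $\log\det\Gamma_{S'}$ by at least this amount. The total range of $\log\det\Gamma_{S'}$ is at most $CJ^{d+1}$, which proves the claim. $\square$

### A.2 Stable identification of the slopes

In this section and the next, we assume either the basic model with (A1) and (A2), or the extended model with (A1) and (A3).

**Lemma A.2.** *For all $\beta\in\mathcal B$ and all $w$,*
$$
|\delta|\le C(\|\Delta\|+|v|/n).\tag{A.3}
$$
*For all $\delta\in\mathbb R^d$ and all $v$,*
$$
|\delta|\le C(\|\bar\Delta\|+|v|/n).\tag{A.4}
$$

*Proof.* Inequality (A.4) follows by applying (A.3) to $(t\delta,tv)$, dividing by $t$ and letting $t\downarrow0$. To prove (A.3), define for $b\in[-2R\rho-1,0]$ and $s\in\mathbb R$
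$$
P(x,b)=\sum_{y<K}\Delta(x,y)(1-e^b)^y,\qquad H(s)=(1-\theta_*)\int\exp(-e^s\eta)\,F_*(d\eta).
$$
Both $|P|$ and $|\partial_bP|$ are at most $C|\Delta(x,\cdot)|$. Split $\Delta=B_\beta v+(f_{\beta,w_*}-f_*)$ and use $\sum_y\mathrm{Bin}(y\mid j,u)(1-e^b)^y=(1-ue^b)^j$. This gives
$$
P(x,b)=\varphi(x^\top\beta+b)+\chi(b)-H(x^\top\beta_*+b)+e(x,b),\tag{A.5}
$$
where
$$
\varphi(s)=H(s)+\sum_{j\le J}v_j(1-e^s/\Lambda)^j,\qquad \chi(b)=\sum_{y<K}(\gamma_y-\gamma_{*y})(1-e^b)^y .
$$
The remainder $e$ comes from the terms with $y\ge K$ or $j>J$. These terms and their first and second derivatives in $(s,b)$ are $\preceq e^{-cK}|v|$ for the weights $v$, and $\preceq e^{-cK}$ for the true weights. The true weights enter only through a difference between $\beta$ and $\beta_*$. Therefore $|e|+|\partial_be|\le(|v|+|\delta|)/n$.

*Basic model.* Here $\chi=0$. Take $b=-R\rho-x^\top\beta$, so that the term $\varphi$ does not depend on $x$. The remaining main term is $-H(-R\rho-x^\top\delta)$. By (A1), $-H'\ge c$ on $[-3R\rho,R\rho]$. Subtracting (A.5) at two points $i,l\in S$ yields
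$$
|(x_i-x_l)^\top\delta|\le C\big\{|\Delta(x_i,\cdot)|+|\Delta(x_l,\cdot)|+(|v|+|\delta|)/n\big\}.
$$
Square this and average over pairs. By (A2) and Lemma A.1, the left side averages to at least $c|\delta|^2$. This proves (A.3).

*Extended model.* For three covariate vectors $x_1,x_2,x_3$, indexed modulo 3, and $a\in[-R\rho-1,-R\rho]$, form
$$
\sum_{k=1}^3\{P(x_k,a+x_{k+1}^\top\beta)-P(x_k,a+x_{k+2}^\top\beta)\}.
$$
Both $\varphi$ and $\chi$ cancel from this sum. The term $H$ contributes $-D$, where
$$
D=\sum_{k=1}^3\{H(a+x_k^\top\beta_*+x_{k+1}^\top\beta)-H(a+x_k^\top\beta_*+x_{k+2}^\top\beta)\}.
$$
Let $\mathrm{av}$ denote the average over $a$ and over all triples from $S$. The bounds on the $b$-derivatives give
$$
\mathrm{av}|D|\le C|\beta|\{\|\Delta\|+(|v|+|\delta|)/n\}.
$$
It therefore suffices to prove $\mathrm{av}|D|\ge c|\beta||\delta|$. The case $\beta=0$ of (A.3) then follows by continuity.

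Suppose instead that $\mathrm{av}|D|/(|\beta||\delta|)\to0$ along a sequence of configurations and values of $\beta$, with $n\to\infty$. Pass to a subsequence along which $\beta$, $\beta_*$, $\theta_*$, $\beta/|\beta|$ and $\delta/|\delta|$ converge, and $F_*$ converges weakly on $[0,\infty]$. Then $H$ and its derivatives converge locally uniformly. The limit $H_\infty$ is real analytic, $H_\infty'$ and $H_\infty''$ are integrable, and $\int H_\infty'\neq0$ by (A1) and (A3).

The function $D$ vanishes at $\beta=0$ and at $\beta=\beta_*$. Since $|\beta_*|\ge1/M$, at most one of $|\beta|$ and $|\delta|$ tends to zero. Hence $D/(|\beta||\delta|)$ converges locally uniformly to a real analytic function $D_\infty(a,x_1,x_2,x_3)$ on $\mathbb R^{1+3d}$. If one of the two norms tends to zero, this limit is a multiple of a directional derivative in $\beta$. The empirical law of the covariates in $S$ converges weakly to $\nu$, which has a density. So $D_\infty$ vanishes on a set of positive Lebesgue measure, and therefore everywhere.

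Now take $(x_1,x_2,x_3)=(x,-x,0)$. The Fourier transform of $\partial_aD$ in $a$ is that of $H'$ multiplied by
$$
2i\{-\sin(\omega x^\top\delta)-\sin(\omega x^\top\beta_*)+\sin(\omega x^\top\beta)\}
=-8i\sin\frac{\omega x^\top\delta}2\,\sin\frac{\omega x^\top\beta_*}2\,\sin\frac{\omega x^\top\beta}2 .
$$
Correspondingly, the transform of $\partial_aD_\infty$ is that of $H_\infty'$ times the limit of this multiplier divided by $|\beta||\delta|$. Choose $x$ orthogonal to none of the limits of $\beta_*$, $\beta/|\beta|$ and $\delta/|\delta|$. Then both factors are non-zero for small $\omega\neq0$, which contradicts $D_\infty=0$. $\square$

The next lemma shows that changes in $w$ which the data cannot detect also have little effect on the score for $\beta$.

**Lemma A.3.** *Let $L$ be a fixed power of $\log n$. Then $\|\dot Bv\|$ is negligible, uniformly over $|v|\le L$ and $\|Bv\|\le L/\sqrt n$.*

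*Proof.* By (A.2), $\|Bv\|_\infty\le L_1/\sqrt n$ with $L_1\preceq1$.

*Basic model.* Fix $i\in S$, and put $u=u_{\beta_*}(x_i)$ and $q(y)=\sum_jv_j\mathrm{Bin}(y\mid j,u)$. We know that $|q(y)|\le L_1/\sqrt n$ for $y<K$. By (A.1), it remains to show that $q(K)$ is negligible.

Consider the $k$th backward difference of $\mathrm{Bin}(\cdot\mid j,u)$ at $K$. It is zero if $j<K-k$. Otherwise, Fourier inversion and the identity $|1-u+ue^{i\omega}|^2=1-u(1-u)|1-e^{i\omega}|^2$ bound it by
$$
\sup_{z\ge0}z^ke^{-ju(1-u)z^2/2}\le C_kK^{-k/2}.
$$
Thus $|q(K)|\le2^kL_1/\sqrt n+C_kK^{-k/2}\sqrt{J+1}\,L$ for every $k$, as required.

*Extended model.* For a fixed cell $y$, write $Bv(x,y)=G(x^\top\beta_*)$. Here $G(s)$ is a polynomial in $e^s$ of degree at most $J$. The set
$$
\{s:|G(s)|\le L_1/\sqrt n,\ |G'(s)|>n^{-1/4}\}
$$
is therefore a union of $O(J)$ intervals, each of length at most $2L_1n^{-1/4}$. By (A3), it contains $x_i^\top\beta_*$ for a proportion $\preceq n^{-1/4}$ of the observations. Since $|G'|\preceq1$ at all observations, $\|\dot Bv\|^2\preceq n^{-1/4}$. $\square$

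### A.3 Proof of Theorems 3.3 and 3.6

Put $r=f_*+\varepsilon$ and
$$
Z(g)=\sum_{i\in S}\Big\{g(x_i,y_i\wedge K)-\sum_yf_*(x_i,y)g(x_i,y)\Big\}.
$$
Let $Z_0$ be the same sum over $S\setminus O$, so that $|Z(g)-Z_0(g)|\le2n^\kappa\|g\|_\infty$. By (2), (3) and $\sum_y\Delta(x,y)=0$, the posterior density on $\Omega$ is proportional to $\pi(\beta)e^{\Phi}$, where
$$
\Phi=Z\big(\log(1+\Delta/r)\big)-\sum r\{\Delta/r-\log(1+\Delta/r)\}-\frac{|w|^2}{2\tau^2}.\tag{A.6}
$$
On $\Omega$, both $r$ and $r+\Delta$ lie in $[\varepsilon/2,3]$, and $r\ge\varepsilon$. Hence $|\log(1+\Delta/r)|\le2|\Delta|/\varepsilon$, and the middle sum in (A.6) is at least $\varepsilon n\|\Delta\|^2/18$.

*Step 1: a uniform bound.* Consider the two families of functions
$$
g=\log(1+\Delta/r),\qquad g=\log(1+\Delta/r)-\bar\Delta/r,
$$
indexed by $(\beta,w)\in\Omega$ with $|w|\le n$. They are Lipschitz in the parameter, in supremum norm, with constant $\preceq n$. The logarithm of the size of an $n^{-4}$-net of the index set is $\preceq1$. For fixed $g$, Hoeffding's inequality shows that $Z_0(g)$ is sub-Gaussian with variance proxy $n\|g\|^2$. A union bound gives, with probability tending to one,
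$$
|Z(g)|\preceq\sqrt n\|g\|+n^\kappa\|g\|_\infty+1/n\tag{A.7}
$$
for all members of both families and all values of the outlying counts. We work on this event.

*Step 2: localization.* We have $\Delta=B_\beta v+(f_{\beta,w_*}-f_*)$, and the second term is $\preceq|\delta|$ in supremum norm. So (A.2) and (A.3) give $\|\Delta\|_\infty\preceq\|\Delta\|+|v|/\sqrt n$. By (A.7), the first term of (A.6) is then $\preceq\sqrt n\|\Delta\|+|w|+1$. This bound also holds when $|w|>n$, because that term is always $\preceq n$. Consequently, for some $L_1\preceq1$,
$$
\Phi\le L_1-\frac{\varepsilon n\|\Delta\|^2}{36}-\frac{|w|^2}{4\tau^2}\qquad\text{on }\Omega .
$$

The ball of radius $n^{-2}$ around $(\beta_*,w_*)$ lies in $\Omega$, and $\Phi\ge-1$ on it. The dimension is $\preceq1$, so the normalizing constant of the posterior is at least $e^{-L_2}$ with $L_2\preceq1$. Integrating the upper bound shows that the posterior concentrates where $\sqrt n\|\Delta\|+|w|\preceq1$. There, (A.3) gives $|\delta|\preceq n^{-1/2}$, and the derivative bounds give $\|Bv-\Delta\|\preceq|\delta|$. Hence, if $L$ is a large enough power of $\log n$, the posterior probability of
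$$
\mathcal G=\{(\delta,v):\sqrt n|\delta|\le L,\ \sqrt n\|Bv\|\le L,\ |v|\le L\}
$$
tends to one.

*Step 3: quadratic approximation.* On $\mathcal G$, Taylor's formula gives
$$
\|\Delta-\bar\Delta-(x^\top\delta)\dot Bv\|_\infty\preceq1/n .
$$
By Lemma A.3, $\sqrt n\|\Delta-\bar\Delta\|$ is negligible. By (A.2), $\|\Delta\|_\infty+\|\bar\Delta\|_\infty\preceq n^{-1/2}$, so every point of $\mathcal G$ belongs to $\Omega$. Apply (A.7) to the second family, and expand the logarithm in the middle sum of (A.6). Since $\kappa<1/2$, we obtain $\Phi=Q+o(1)$ uniformly on $\mathcal G$, where
$$
Q(\delta,v)=Z(\bar\Delta/r)-\frac12\sum\bar\Delta^2/r-\frac{|w_*+v|^2}{2\tau^2}.
$$
Also $\pi(\beta)/\pi(\beta_*)\to1$ uniformly on $\mathcal G$.

*Step 4: the Gaussian law.* Define
$$
\mathcal N(\delta,v)^2=\sum\bar\Delta^2/r+|v|^2/\tau^2 .
$$
From (A.4) and (A.2),
$$
\sqrt n|\delta|\le C\mathcal N,\qquad \sqrt n\|Bv\|+|v|\preceq\mathcal N,\qquad \|\bar\Delta/r\|_\infty\preceq\mathcal N/\sqrt n.\tag{A.8}
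$$
So $\mathcal N$ is a Euclidean norm. The function $e^Q$ is proportional to a Gaussian density whose covariance is the identity in this norm.

The norm of its mean equals the dual norm of the linear part of $Q$, which has three terms.

- Since $f_*\le r$, we have $\mathrm{Var}\,Z_0(\bar\Delta/r)\le\mathcal N^2$. The expected squared dual norm of this term is therefore at most the dimension.
- By (A.8), the term from the outliers has dual norm $\preceq n^{\kappa-1/2}$.
- The term $-w_*^\top v/\tau^2$ has dual norm at most $1/\tau$.

With probability tending to one, the Gaussian law thus concentrates on $\{\mathcal N\preceq1\}$. By (A.8), this set lies in $\mathcal G$ if $L$ is large enough. Together with Steps 2 and 3, this shows that the total variation distance between the posterior and the Gaussian law tends to zero. The last two linear terms have dual norm $o(1)$, so deleting them changes the Gaussian law by $o(1)$ in total variation. We delete them.

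*Step 5: the marginal law.* Let $v=-V\delta$ minimize $\mathcal N(\delta,v)$ for given $\delta$. Set
$$
\psi=(\dot f-BV)/r,\qquad I_n=\sum r\,\psi\psi^\top+V^\top V/\tau^2,\tag{A.9}
$$
where $B$ acts on each column of $V$. In the coordinates $(\delta,v+V\delta)$, the form $\mathcal N^2$ has no cross term. The marginal Gaussian law of $\beta$ is therefore $N(\hat\beta_n,I_n^{-1})$, with
$$
\hat\beta_n=\beta_*+I_n^{-1}Z_0(\psi).\tag{A.10}
$$
This law does not involve the outlying counts, and all the bounds above were uniform in them.

Since $\delta^\top I_n\delta=\mathcal N(\delta,-V\delta)^2$, (A.8) gives $I_n\ge cn\,\mathrm{Id}$ and $\|I_n^{-1/2}\psi\|_\infty\preceq n^{-1/2}$. Thus $I_n^{1/2}(\hat\beta_n-\beta_*)$ is a sum of independent, centered and uniformly small vectors. Its covariance is at most $\mathrm{Id}$, because $f_*\le r$. The Lindeberg theorem applies along any subsequence on which this covariance converges. Both parts of Definition 3.1 follow. $\square$

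### A.4 Proof of Theorem 3.4

Write $u=u_{\beta_*}(x)$. Let $\mathcal U$ be the linear span of the functions $\phi(x)(1-z/u)^y$, where $z\in(0,\underline u]$, $\phi$ is bounded and $\int\phi\,d\nu=0$.

**Lemma A.4.** *Under (E), $\mathcal U^\perp=\mathcal T$ in $L^2(P_*)$.*

*Proof.* The sum $\sum_y\mathrm{Bin}(y\mid j,u)(1-z/u)^y=(1-z)^j$ does not depend on $x$. Hence $\mathcal T\subset\mathcal U^\perp$.

Conversely, let $h\in\mathcal U^\perp$ and put $q_x(y)=h(x,y)p_*(y\mid x)$. On a set of full $\nu$-measure, $\sum_yq_x(y)^2/p_*(y\mid x)$ is finite and $\sum_yq_x(y)(1-z/u)^y$ is the same function of $z\in(0,\underline u]$ for all $x$. The latter holds first for rational $z$, and then for all $z$ by continuity.

For $c\le1$, let $\mathsf T_cq=\sum_jq(j)\mathrm{Bin}(\cdot\mid j,c)$ denote thinning. Since $\mathsf T_cp_t=p_{ct}$, the Cauchy–Schwarz inequality gives
$$
\sum_y(\mathsf T_cq)^2/p_{ct}\le\sum_yq^2/p_t.\tag{A.11}
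$$
Integrating the lower bound in (E) gives $p_{ct}\le Cp_t$ for $c\in[1/2,1]$ and all $t=e^{x^\top\beta_*}$. The functions $h_c=\mathsf T_cq_x/p_*$ are therefore bounded in $L^2(P_*)$. They converge to $h$ pointwise as $c\uparrow1$, and hence weakly. It remains to show that $h_c\in\mathcal T$ for $c<1$.

Choose $x'$ in the set of full measure so that $u'=u_{\beta_*}(x')\ge c\operatorname{ess\,sup}u$. Comparing generating functions shows that $\mathsf T_cq_x=\mathsf T_{cu/u'}q_{x'}$ for almost every $x$. Now truncate $q_{x'}$ to $\{0,\dots,k\}$. By (A.11) and $p_{ct}\le Cp_t$, the resulting error in $h_c$ tends to zero in $L^2(P_*)$ as $k\to\infty$.

Finally, $(1-cu\zeta/u')^j$ is a polynomial in $1-u\zeta$ whose coefficients do not depend on $x$. So each $\mathrm{Bin}(\cdot\mid j,cu/u')$ is a fixed finite combination of the functions $\mathrm{Bin}(\cdot\mid l,u)$. Hence $h_c\in\mathcal T$. $\square$

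In particular $1\in\mathcal T$, so $\mathrm E\tilde\ell=0$. Every element of $\mathcal T$ has a constant conditional mean given $x$. Also $\mathrm E(\dot\ell\mid x)=0$: the partial sums $\sum_{y<k}\sigma p_t=-kp_t(k)$ converge, and their limit must be zero because $p_t$ is summable. Therefore $\mathrm E(\tilde\ell\mid x)=0$.

*Convergence of the information.* With probability tending to one, (A1) and (A2) hold for some $M$. We may thus apply Section A.3 conditionally on the covariates. Fix $a\in\mathbb R^d$. By construction,
$$
a^\top I_na=\min_v\Big\{\sum(a^\top\dot f-Bv)^2/r+|v|^2/\tau^2\Big\}.
$$

Take a fixed, finitely supported $v$ with $\sum_jv_j=0$, and put $h_v=\sum_jv_j\mathrm{Bin}(y\mid j,u)/p_*$. By (A.1), $a^\top\dot f-Bv$ equals the top-coded version of $(a^\top\dot\ell-h_v)p_*$, up to an error $\preceq e^{-cJ}$. The function $r$ dominates the top-coded version of $p_*$. Merging cells can only decrease a sum of the form $\sum q^2/p$. The outliers contribute $\preceq n^\kappa$ to the sum. The law of large numbers now gives
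$$
a^\top I_na/n\le\mathrm E(a^\top\dot\ell-h_v)^2+o_P(1).
$$
The functions $h_v$ are dense in the centered part of $\mathcal T$, which contains the projection of $a^\top\dot\ell$. Hence
$$
a^\top I_na/n\le a^\top\tilde Ia+o_P(1).\tag{A.12}
$$

Next fix $U\in\mathcal U$. Obtain $U_n$ from $U$ by centering each of its factors $\phi$ over $S$ and setting the value in the top cell to zero. The centering gives
$$
\Big|\sum U_n\,B(Va)\Big|\preceq n|Va|e^{-c_UK}
$$
for some $c_U>0$. This tends to zero, because $|Va|^2\le\tau^2a^\top I_na\preceq n$. By Lemma A.1 and the law of large numbers,
$$
\frac1n\sum r\,U_n\,a^\top\psi\to\mathrm E(U\,a^\top\dot\ell)=\mathrm E(U\,a^\top\tilde\ell),\qquad \frac1n\sum rU_n^2\to\mathrm EU^2
$$
in probability. Expanding the square and using (A.9) and (A.12), we get
$$
\frac1n\sum r(a^\top\psi-U_n)^2+\frac{|Va|^2}{n\tau^2}\le\mathrm E(a^\top\tilde\ell-U)^2+o_P(1).\tag{A.13}
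$$
By Lemma A.4, $a^\top\tilde\ell$ lies in the closure of $\mathcal U$, so the expectation on the right can be made arbitrarily small. It follows that $I_n/n\to\tilde I$ in probability. The limit is nonsingular because $I_n\ge cn\,\mathrm{Id}$.

*Convergence of the center.* Consider
$$
n^{-1/2}a^\top\Big\{Z_0(\psi)-\sum_{i\notin O}\tilde\ell(x_i,y_i)\Big\}.
$$
Given the covariates, this is a sum of independent terms with total mean $o(1)$. To bound its conditional variance, compare $a^\top\psi$ with $U_n$, then $U_n$ with $U$, and then $U$ with $a^\top\tilde\ell$. The first comparison is controlled by (A.13). The second contributes $o_P(1)$, since $U_n-U\to0$ uniformly, $U$ is bounded and only $o(n)$ points are screened. The third is controlled by the law of large numbers.

The conditional variance is thus at most $6\,\mathrm E(a^\top\tilde\ell-U)^2+o_P(1)$ for every $U\in\mathcal U$, and the displayed quantity tends to zero in probability. With (A.10), this proves the normal approximation. The posterior computed from the regular data alone has the same approximation, which gives rejection.

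*Efficiency.* Let $N$ be the latent count of Section 2.2. The space $\mathcal T$ is the closure of the functions $\mathrm E\{b(N)\mid x,y\}$ with $b$ square integrable. The scores obtained by reweighting $F_*$, together with the constants, span the closure of the functions $\mathrm E\{k(\eta)\mid x,y\}$ with $k\in L^2(F_*)$.

The two spaces agree if the functions $\mathrm E\{k(\eta)\mid N\}$ are dense among square integrable functions of $N$. Equivalently, $\mathrm E\{b(N)\mid\eta\}=0$ should force $b=0$. Since $\Pr(N=j)\ge c^{j+1}/j!$, square integrability makes $\sum_jb(j)(\Lambda\eta)^j/j!$ an entire function of $\eta$. If it vanishes on a set with a finite accumulation point, then $b=0$.

Any other score for $F_*$ lies in $\mathcal U^\perp=\mathcal T$, because the bounded functions in $\mathcal U$ have mean zero under every mixing distribution. So $\tilde\ell$ is the efficient score. $\square$

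### A.5 Proofs of Corollary 3.5 and Proposition 3.7

*Proof of Corollary 3.5.* If $F_*$ has bounded support, then $|\sigma-y|\le C$ and (E) is immediate.

In the log-t, RSB and log-normal cases, $\log\eta$ has a smooth positive density $g$ that vanishes at $\pm\infty$. Integration by parts gives
$$
\sigma(t,y)=-\mathrm E_t\{(g'/g)(\log\eta)\mid y\}.
$$
For the log-t distribution, $g'/g$ is bounded. For $\mathrm{RSB}(a,b)$ it equals
$$
\frac1{1+\eta}+\frac{\eta}{1+\eta}\Big\{\frac{a-1}{\log(1+\eta)}-\frac{a+b}{1+\log(1+\eta)}\Big\},
$$
which is also bounded. For the log-normal distribution, $-g'/g$ is linear and increasing. The monotone likelihood ratio of the Poisson family then gives $\sigma(t,y)\ge\sigma(t,0)$, and Jensen's inequality gives square integrability.

For the Gamma distribution with mean $\mu$ and shape $k$, we have $\sigma=k(y-t\mu)/(k+t\mu)$, which satisfies (E). The Poisson model is the case $k=\infty$. For a finite mixture, $\sigma$ is a posterior average of the component scores, so (E) is preserved.

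For the last claim, put $t=e^{x^\top\beta_*}$,
$$
\omega(x)=\mathrm E(\sigma^2\mid x)=\frac{kt\mu}{k+t\mu},\qquad \bar x=\frac{\mathrm E(x\omega)}{\mathrm E\omega}.
$$
The parametric efficient score for the slopes is $(x-\bar x)\sigma$. It is orthogonal to $\mathcal T$, because
$$
\sum_y\mathrm{Bin}(y\mid j,u)\,\sigma=\omega(x)\{j/(\Lambda\mu)-1\}.
$$
Moreover, $\sum_y\sigma p_t(y)(1-z/u)^y=H'(\log(\Lambda z))$ does not depend on $x$, so $\sigma\in\mathcal U^\perp=\mathcal T$. Hence $\tilde\ell=(x-\bar x)\sigma$. $\square$

*Proof of Proposition 3.7.* Choose $h_n\to\infty$ with $h_n=o(\sqrt n)$ and $h_n=o(m_n/\sqrt n)$. Take $F_*=\delta_1$, and compare the slopes $0$ and $(h_n/\sqrt n,0,\dots,0)$. The two laws $P_i$ and $P_i'$ of the $i$th count are within $\epsilon_n=Ch_n/\sqrt n$ in total variation. Hence there are laws $Q_i$ and $Q_i'$ with
$$
(1-\epsilon_n)P_i+\epsilon_nQ_i=(1-\epsilon_n)P_i'+\epsilon_nQ_i' .
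$$
Place each index in $O$ independently with probability $\epsilon_n$, and draw the outlying counts from $Q_i$ or $Q_i'$ respectively. Then $|O|\le m_n$ with probability tending to one, and the data have the same law under both slopes.

Uniform validity would make the 90% interval for the first slope contain both values with probability at least $0.8-o(1)$. This is impossible, because its length would be $O_P(n^{-1/2})$. $\square$
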